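\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{Joint Eigenvalue Density of Multichannel Random Contractions\\
with and without Time-Reversal Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the joint probability density of the $N$ complex eigenvalues of the
random contraction $A=U\sqrt{1-T}$. Here $U$ belongs to any of Dyson's circular
ensembles ($\beta=1,2,4$), and $T$ is a fixed diagonal matrix of rank $M\le N$
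with nonzero entries $0<T_c<1$. The density was previously known for $\beta=2$
and for $M=1$. In general it is the inverse spherical transform of an explicit
integral over the segments that join the eigenvalues to their mirror images in
the unit circle. The inversion holds in the weak sense for all $M\le N$. For
$N\ge 2M+1$ it converges absolutely once a delta function has been extracted.
We also obtain the eigenvalue density of the circular ensembles with any number
of rows and columns removed, which answers a question of Killip and Kozhan. For
$\beta=1$ and two removed rows it is given by a determinant of hyperelliptic
periods. The same method gives, in the weak sense, the joint density of
resonances for the three Gaussian ensembles with $M\le N$ open channels. All
results are exact at finite $N$.
\end{abstract}

A wave that enters a chaotic cavity through $M$ channels stays inside for a
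while and then leaks out. The decay is governed by a non-normal operator on the
$N$-dimensional inner space, whose eigenvalues are the resonances of the
system. In continuous time this operator is the effective Hamiltonian
$H-\frac i2WW^\dagger$, where the $N\times M$ matrix $W$ describes the coupling
to the channels. In discrete time it is the contraction $A=U\sqrt{1-T}$. Here
$U$ is the evolution operator of the closed system, and the nonzero eigenvalues
$T_1,\dots,T_M$ of $T$ are the transmission coefficients. In the random matrix
approach $H$ is drawn from a Gaussian ensemble and $U$ from a circular one. The
Dyson index is $\beta=2$ if time-reversal symmetry is broken and $\beta=1$ or
$4$ if it is preserved. A recent review is \cite{FSav}.

For $\beta=2$ the joint density of the resonances is well understood. Fyodorov
and Khoruzhenko \cite{FK} treated continuous time. \.Zyczkowski and Sommers
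\cite{ZS} treated truncated unitary matrices, which correspond to $T_c=1$, and
Fyodorov \cite{F} treated contractions with one channel. Fyodorov and Sommers
\cite{FS} then found the joint density for arbitrary $M$ and $T_c$, and derived
from it the correlation functions and their large-$N$ limit. Kieburg and
K\"osters \cite{KiKo} later used the spherical transform to relate singular
values to eigenvalues for general bi-unitarily invariant matrices. These works
rest on the Schur decomposition, which does not respect time-reversal symmetry.

For $\beta=1,4$ the joint density has been available only for one channel. In
continuous time it is due to Ullah \cite{Ull}, Sokolov and Zelevinsky
\cite{SZ}, and St\"ockmann and \v Seba \cite{SS} for $\beta=1$, and to Kozhan
\cite{Koz} for all $\beta>0$. In discrete time it was found for all $\beta>0$
by Killip and Kozhan \cite{KK}, who left the removal of more than one row and
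column as an open problem. For several channels and $\beta=1$ the limiting mean
density was computed in \cite{SFT}. Recently Xiao, Chen and Ryu \cite{XCR}
expressed the joint densities of Gaussian complex symmetric and self-dual
matrices through Calogero scattering states. In those ensembles the
anti-Hermitian part is random and has full rank.

The purpose of this paper is to extend the joint density formula of \cite{FS}
to all three Dyson classes, for every $M\le N$ and all $0<T_c<1$
(Theorem~\ref{t2}). Truncations are treated in Corollaries~\ref{c1}
and~\ref{c2}, and continuous time in Theorem~\ref{t3}. We do not evaluate
correlation functions or take the limit $N\to\infty$.

The idea is as follows. If $z_j$ are the eigenvalues of $UD$, where
$D=\sqrt{1-T}$, then $1/\bar z_j$ are the eigenvalues of $UD^{-1}$. When $U$ is
replaced by a positive matrix, these two spectra become real. They are then the
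ends of a chain of $M$ rank-one perturbations, whose law is classical
\cite{DA,FR,BG}. We show that the joint density of the two ends can be
continued analytically back to unitary $U$.

We first fix the notation. Put $\theta=\beta/2$, and let
$\F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. Let $\cH$ be the space of
Hermitian $N\times N$ matrices over $\F$. Quaternion matrices are regarded as
complex matrices of twice the size. Then $\cH+i\cH$ consists of the symmetric,
of all, or of the self-dual complex matrices, respectively. For $\beta=4$ every
eigenvalue is double, and each pair is counted once, also in traces and
determinants. The circular ensemble is the invariant probability measure $dU$
on the compact connected analytic manifold $\cU$ of unitary elements of
$\cH+i\cH$. We can write $U=Oe^{i\phi}O^\dagger$, where $O$ is Haar distributed
on the unitary group of $\F^N$ and the phases are independent of $O$, with
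density \cite{For}
\begin{equation}\label{cbe}
2^{-N}\kappa_N\,|\Delta(e^{i\phi})|^\beta,\qquad
\kappa_N=\frac{\Gamma(1+\theta)^N}{\pi^N\,\Gamma(1+\theta N)},\qquad
\Delta(y)=\prod_{j<k}(y_j-y_k).
\end{equation}
Vectors are identified with diagonal matrices where convenient. For
$W\in\F^{N\times M}$ with $\|W\|<1$ we set
\[
A=UD,\qquad D=(1-WW^\dagger)^{1/2},\qquad G=1-W^\dagger W .
\]
The law of the spectrum of $A$ depends on $W$ only through the eigenvalues
$T_c$ of $W^\dagger W$. The eigenvalues $z_1,\dots,z_N$ of $A$ are listed in
random order, and their densities refer to $\prod_jd^2z_j$.

It is convenient to integrate over $W$ first and to fix the $T_c$ afterwards.
Let $a_m(G)$ be the ratio of the $m$th leading principal minor of $G$ to the
$(m-1)$th. For $\nu\in\mathbb C^M$ with $\re\nu_m>0$ define the complex measure
\begin{equation}\label{mu}
d\mu_\nu(W)=\pi^{-\theta NM}\prod_{m=1}^M a_m(G)^{\nu_m-1-\theta(M-m)}\,dW,
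\qquad \|W\|<1 .
\end{equation}
It is invariant under $W\mapsto OW$. Let $w_m$ be the columns of $W$, let
$W_m=(w_1,\dots,w_m)$ and $D_m=(1-W_mW_m^\dagger)^{1/2}$, and substitute
$w_m=D_{m-1}v_m$. Then
\begin{equation}\label{Dm}
D_m^2=D_{m-1}(1-v_mv_m^\dagger)D_{m-1},\qquad a_m=1-|v_m|^2,\qquad
dw_m=(a_1\cdots a_{m-1})^\theta dv_m .
\end{equation}
Hence $\mu_\nu$ is the product of the measures
$\pi^{-\theta N}(1-|v_m|^2)^{\nu_m-1}dv_m$ on the unit ball of $\F^N$. Its
total mass is $\prod_m\Gamma(\nu_m)/\Gamma(\nu_m+\theta N)$.

Next we define the integral in which the results are expressed. Let $\cZ$ be
the set of all $z$ with $0<|z_j|<1$ and pairwise distinct arguments. Given
numbers $t_{jm}\in(0,1)$ with $t_{j1}\cdots t_{jM}=|z_j|^2$, put
\[
y_j^0=1/\bar z_j,\qquad y_j^m=t_{jm}\,y_j^{m-1}\quad(m=1,\dots,M).
\]
These points move along a ray from $1/\bar z_j$ to $y^M_j=z_j$. Define
\begin{equation}\label{cr}
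\cC(y,y')=\prod_{j<k}
\left[\frac{(y_j-y_k')(y_j'-y_k)}{(y_j-y_k)(y_j'-y_k')}\right]^{\theta-1},
\end{equation}
\begin{equation}\label{I}
I_\nu(z)=\int_{(0,1)^{NM}}\prod_{j=1}^N\delta\Big(|z_j|^2-\prod_{m=1}^Mt_{jm}\Big)
\prod_{m=1}^M\Bigg[\cC(y^{m-1},y^m)\prod_{j=1}^N
\frac{t_{jm}^{\nu_m-1}(1-t_{jm})^{\theta-1}}{\Gamma(\theta)}\,dt_{jm}\Bigg].
\end{equation}
The powers in (\ref{cr}) are principal values, and the cut is never met.
Indeed, a negative cross ratio would mean that the pairs $\{y_j,y_j'\}$ and
$\{y_k,y_k'\}$ separate each other on a circle or a line. The segments
$[y_j,y_j']$ and $[y_k,y_k']$ would then intersect, whereas they lie on
different rays.

We shall use the coordinates $E_j=i\arg z_j$ and $\ell_j=-\ln|z_j|^2$, in which
$y_j^0=e^{E_j+\ell_j/2}$ and $y_j^M=e^{E_j-\ell_j/2}$. Substitute
$t_{jm}=e^{-\ell_j\sigma_{jm}}$, where $\sigma_{jm}\ge0$ and
$\sum_m\sigma_{jm}=1$. This turns (\ref{I}) into an integral over $N$ fixed
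simplices:
\begin{equation}\label{Isig}
I_\nu=\prod_j\ell_j^{\theta M-1}\int g\,
\prod_{j,m}\sigma_{jm}^{\theta-1}e^{-(\nu_m-1)\ell_j\sigma_{jm}}\,d\sigma,
\end{equation}
\[
g=\Gamma(\theta)^{-NM}\prod_m\cC(y^{m-1},y^m)
\prod_{j,m}\Big(\frac{1-t_{jm}}{\ell_j\sigma_{jm}}\Big)^{\theta-1}.
\]
The function $g$ is analytic up to the boundary of the simplices, so $I_\nu$ is
real analytic on $\cZ$. Moreover, $g$ is holomorphic in $(E,\ell)$ near
$\Omega\times\{0\}$, where
\[
\Omega=\{E\in\mathbb C^N:\ e^{E_1},\dots,e^{E_N}\text{ are distinct}\}.
\]
Thus (\ref{Isig}) defines $I_\nu(E,\ell)$ for every $E\in\Omega$ and small
$\ell_j>0$.

\begin{theorem}\label{t1}
Let $\beta\in\{1,2,4\}$, $N,M\ge1$ and $\re\nu_m>0$. The image of the measure
$dU\,d\mu_\nu(W)$ under the eigenvalues of $A$ is carried by $\cZ$, and its
density there is
\[
\kappa_N\,|\Delta(z)|^\beta\,I_\nu(z).
\]
\end{theorem}

The proof has three steps. The first solves the problem in which $U$ is
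replaced by a positive matrix $X\in\cH$. The measure
$(\det X)^{-1-\theta(N-1)}dX$ is invariant under $X\mapsto BXB^\dagger$ for
invertible $B$ over $\F$. For $X=Oe^hO^\dagger$ with $h_1>\dots>h_N$ it equals,
up to a constant that we drop,
\[
|S(h)|^\beta\,dh\,dO,\qquad
S(h)=\prod_{j<k}2\sinh\frac{h_j-h_k}{2}=\Delta(e^h)\,e^{-\frac{N-1}{2}\sum_jh_j}.
\]
We take its product with $\mu_\nu$. Let $e^{E_j\pm\ell_j/2}$ be the eigenvalues
of $XD^{\mp1}$ in decreasing order, so that $E$ is now real. We compute the
density of $(E,\ell)$.

For fixed $W$ the matrix $X'=D^{-1/2}XD^{-1/2}$ carries the same measure as
$X$. Let $y^m$ be the spectrum of $X'D_m^2$. Then $y^0=e^{E+\ell/2}$ and
$y^M=e^{E-\ell/2}$. By (\ref{Dm}), $y^m$ is the spectrum of
$Y(1-v_mv_m^\dagger)$, where $Y=D_{m-1}X'D_{m-1}$ has spectrum $y^{m-1}$ and
does not depend on $v_m$. Write $y,y'$ for $y^{m-1},y^m$, and let $p_j$ be the
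squared moduli of the components of $v_m$ in an eigenbasis of $Y$. The secular
equation and its residues are
\begin{equation}\label{sec}
\prod_k\frac{w-y_k'}{w-y_k}=1+\sum_j\frac{y_jp_j}{w-y_j},\qquad
y_jp_j=\frac{\prod_k(y_j-y_k')}{\prod_{k\ne j}(y_j-y_k)} .
\end{equation}
They give a bijection between $\{p_j>0,\ \sum_jp_j<1\}$ and
$\{y_1>y_1'>\dots>y_N>y_N'>0\}$. With $t_j=y_j'/y_j$ we find
\[
1-\sum_jp_j=\prod_jt_j,\qquad
\prod_jp_j^{\theta-1}=\Big[\frac{\Delta(y')}{\Delta(y)}\prod_j(1-t_j)\Big]^{\theta-1}\cC(y,y'),
\qquad dp=\frac{\Delta(y')}{\Delta(y)}\,dt .
\]
The first identity is (\ref{sec}) at $w=0$. The last follows from
$\partial p_j/\partial y_k'=-p_j/(y_j-y_k')$ and Cauchy's determinant. Since
$\pi^{-\theta N}dv_m$ has the image $\prod_jp_j^{\theta-1}dp_j/\Gamma(\theta)$,
the step from $y$ to $y'$ has the Dixon--Anderson kernel \cite{DA,FR}
\begin{equation}\label{ker}
\Big[\frac{\Delta(y')}{\Delta(y)}\Big]^{\theta}\cC(y,y')
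\prod_j\frac{t_j^{\nu_m-1}(1-t_j)^{\theta-1}}{\Gamma(\theta)}\,dt_j .
\end{equation}
Multiply the $M$ kernels by the initial density $|S(E+\ell/2)|^\beta$ of
$\ln y^0$. The Vandermonde ratios telescope. If the intervals
$[E_j-\ell_j/2,E_j+\ell_j/2]$ are disjoint, interlacing imposes no condition
beyond $0<t_{jm}<1$. For small $\ell_j>0$ the density of $(E,\ell)$ is
therefore
\begin{equation}\label{Psi}
|S(E)|^\beta\left[\frac{S(E+\ell/2)\,S(E-\ell/2)}{S(E)^2}\right]^{\theta}
e^{-(1+\theta\frac{N-1}{2})\sum_j\ell_j}\,I_\nu(E,\ell)
=|S(E)|^\beta\prod_j\ell_j^{\theta M-1}\;\Psi(E,\ell).
\end{equation}
This equation defines $\Psi$. By (\ref{Isig}), $\Psi$ is holomorphic near
$\Omega\times\{0\}$.

The second step transfers (\ref{Psi}) to unitary matrices. Since $\mu_\nu$ is
invariant, we may take $O=1$ in both problems. Both then concern the spectra of
$e^hD^{\mp1}$ under the measure $|S(h)|^\beta|dh|\,d\mu_\nu$. In the positive
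problem $h$ is real. In the unitary problem $h=i\phi$ is imaginary, and there
is the extra factor $2^{-N}\kappa_N$ from (\ref{cbe}).

Write $W=\rho^{1/2}\Xi$, where $\rho$ is diagonal and the rows of $\Xi$ are
unit vectors. Then $dW=\prod_j\rho_j^{\theta M-1}d\rho_j\,d\Xi$, with a finite
measure $d\Xi$ on a product of spheres. The density of $\mu_\nu$ depends on
$W^\dagger W=\Xi^\dagger\rho\,\Xi$. We call it $m_\nu(\rho,\Xi)$; it is
holomorphic in $\rho$ near $0$. Conjugation by $\rho^{1/2}$ turns $e^hD^{\mp1}$
into
\begin{equation}\label{hol}
e^h\,(1-\rho\,\Xi\Xi^\dagger)^{\mp1/2},
\end{equation}
which is holomorphic in $(h,\rho)$ near $\Omega\times\{0\}$. Let $x_j^\pm$ be
the logarithm, close to $h_j$, of the eigenvalue of (\ref{hol}) close to
$e^{h_j}$. For $\beta=4$ take the mean over the two such eigenvalues. The
functions $x_j^\pm$ are holomorphic, and first-order perturbation theory gives
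$x_j^\pm=h_j\pm\rho_j/2+O(|\rho|^2)$. If $\rho_j=0$, the $j$th row of
(\ref{hol}) is that of $e^h$, so $x_j^\pm=h_j$ exactly. Consequently
\begin{equation}\label{map}
E_j=\tfrac12(x_j^++x_j^-)=h_j+O(|\rho|^2),\qquad
\ell_j=x_j^+-x_j^-=\rho_j\,(1+O(|\rho|)),
\end{equation}
and $\ell_j/\rho_j$ is holomorphic. The map $(h,\rho)\mapsto(E,\ell)$ fixes
$\Omega\times\{0\}$, and its differential there is the identity. It therefore
has a holomorphic inverse near each point of this set. By compactness the
neighbourhoods can be chosen independently of $\Xi$. Using this inverse, define
\[
\Phi(E,\ell)=\int\Big[\frac{S(h)}{S(E)}\Big]^\beta
\prod_j\Big(\frac{\rho_j}{\ell_j}\Big)^{\theta M-1}m_\nu(\rho,\Xi)\,
\frac{\partial(h,\rho)}{\partial(E,\ell)}\,d\Xi .
\]
This function is holomorphic near $\Omega\times\{0\}$.

If $h$ is real and $\rho_j>0$, then $E$ and $\ell$ are real. If $h$ is
imaginary and $\rho_j>0$, then $UD^{-1}=(A^\dagger)^{-1}$ gives
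$x_j^+=-\overline{x_j^-}$. In this case $E$ is imaginary, $\ell$ is real, and
they are the coordinates of $z=e^{x^-}$ introduced above. By analyticity both
reality properties persist for all small real $\rho$. So (\ref{map}) restricts
to a local diffeomorphism in each of the two problems, and $\ell_j>0$ is
equivalent to $\rho_j>0$. The real Jacobian equals the holomorphic one, and
$S(h)/S(E)$ is positive.

There are no other preimages when $\ell$ is small. Indeed, in both problems
\[
\sum_j\ell_j=-\ln\det(1-W^\dagger W)\ge\sum_j\rho_j .
\]
Thus $D$ is close to $1$, and $e^h$ is close to $e^E$ after a unique
relabelling. It follows that in \emph{both} problems the density of $(E,\ell)$
for small $\ell_j>0$ is
\[
|S(E)|^\beta\prod_j\ell_j^{\theta M-1}\,\Phi(E,\ell),
\]
apart from the factor $2^{-N}\kappa_N$ in the unitary one.

By (\ref{Psi}), the Taylor coefficients in $\ell$ of $\Phi$ and $\Psi$ agree
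for real $E_1>\dots>E_N$. They are holomorphic on the connected set $\Omega$,
so they agree for imaginary $E$ too. For imaginary $E$ the left side of
(\ref{Psi}) equals $|\Delta(z)|^\beta\prod_j|z_j|^2\,I_\nu(z)$. Since
$d^2z_j=\frac12|z_j|^2\,|dE_j|\,d\ell_j$, we have proved the formula of
Theorem~\ref{t1} for given distinct arguments and all $|z_j|$ sufficiently
close to $1$.

The third step shows that the image measure is carried by $\cZ$ and has a real
analytic density there. Suppose that $z_1,\dots,z_N$ are distinct, and let
$c\in\mathbb C^N$. Choose a polynomial $q$ such that $f(w)=wq'(w)$ satisfies
$f(z_j)=c_j$. Consider the real one-form
\[
\eta=\re\sum_jc_j\,d\ln z_j=\re\,d\tr q(A)=\re\tr\big(f(A)A^{-1}dA\big).
\]
Let $R$ be a square root of $U$ that is a polynomial in $U$. For $H\in\cH$ the
curve $Re^{i\tau H}R$ lies in $\cU$. On its tangent vector at $\tau=0$ we have
\[
\eta=\re\,i\tr(FH),\qquad F=f(RDR)=R^{-1}f(A)R\in\cH+i\cH .
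\]
If $\eta$ vanishes for all variations of $U$, then $F\in\cH$. In that case
$f(A)$ is Hermitian, and in particular all $c_j$ are real.

This shows that $z\in\cZ$ almost surely for every fixed $W\ne0$. First, the
discriminant of the $z_j$ is analytic on $\cU$, and it is nonzero for a
suitable $U$ commuting with $D$. So the $z_j$ are almost surely distinct.
Second, $|z_j|=1$ requires an eigenvector of $U$ in the kernel of $W^\dagger$,
which has probability zero. Third, the choice $c_j=-i$, $c_k=i$, with the other
entries zero, shows that $\arg z_j-\arg z_k$ has nonzero differential on $\cU$
wherever the spectrum is simple. Its level sets are therefore null.

Now let $z\in\cZ$, and suppose that $\eta$ vanishes for all variations of both
$U$ and $W$. The Hermitian matrix $f(A)$ commutes with $A$ and $A^\dagger$,
hence with $D$, $U$ and $R$. So $f(A)=F\in\cH$. A variation of $W$ gives
\[
\eta=\tfrac12\tr\big(FD^{-2}d(D^2)\big)=-\re\tr\big(dW^\dagger D^{-2}FW\big),
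\]
and therefore $FW=0$. If $Av=z_jv$ with $v\neq0$ and $c_j\ne0$, then
$W^\dagger v=W^\dagger Fv/c_j=0$. This forces $|z_j|=1$, which is excluded.
Hence $c=0$, and the map from $(U,W)$ to the spectrum is an analytic submersion
over $\cZ$. It is also proper, because $\det G=\prod_j|z_j|^2$ keeps $W$ away
from the boundary $\|W\|=1$.

The image of an analytic density under a proper analytic submersion is
analytic. To see this, lift the coordinate vector fields of a small cube
horizontally with respect to an analytic metric. Their flows identify the
preimage of the cube analytically with the product of the cube and a compact
fibre, and integration over that fibre preserves analyticity. For fixed
distinct arguments, both the true density and $\kappa_N|\Delta|^\beta I_\nu$
are thus analytic in $\ell\in(0,\infty)^N$. They agree for small $\ell$, so
they agree everywhere. This proves Theorem~\ref{t1}. \qed

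\medskip
Since $|\mu_\nu|=\mu_{\re\nu}$, the theorem implies
\begin{equation}\label{dom}
|I_\nu(z)|\le I_{\re\nu}(z).
\end{equation}
In particular $I_\nu\ge0$ for real $\nu$, although the integrand in (\ref{I})
is in general complex.

To fix the transmission coefficients we use the spherical transform on positive
$M\times M$ matrices over $\F$, as was done for $\beta=2$ in \cite{KiKo}. Let
$dG$ be Lebesgue measure in the entries on and above the diagonal, and let
$d^*G=(\det G)^{-1-\theta(M-1)}dG$. For $\lambda\in\mathbb R^M$ the spherical
function and the Plancherel density are
\[
\varphi_\lambda(G)=\int\prod_{m=1}^M a_m(kGk^\dagger)^{i\lambda_m+\theta(2m-M-1)/2}\,dk,
\qquad
\omega(\lambda)=\prod_{m<n}
\left|\frac{\Gamma(\theta+i\lambda_m-i\lambda_n)}{\Gamma(i\lambda_m-i\lambda_n)}\right|^2,
\]
where $dk$ is the Haar probability measure on the unitary group of $\F^M$. One
has $|\varphi_\lambda|\le1$. Let $u\in L^1(d^*G)$ be invariant under
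conjugation by this group, and put
$\hat u(\lambda)=\int u\,\varphi_\lambda\,d^*G$. At every point of continuity
of $u$,
\begin{equation}\label{inv}
u(G)=\pi^{-\theta M(M-1)/2}\prod_{m=1}^M\frac{\Gamma(1+\theta)}{\Gamma(1+\theta m)}\,
\lim_{\epsilon\downarrow0}\int e^{-\epsilon|\lambda|^2}\,
\hat u(\lambda)\,\varphi_{-\lambda}(G)\,\omega(\lambda)\,\frac{d\lambda}{(2\pi)^M}.
\end{equation}
This is Harish-Chandra's inversion formula \cite{FaKo}, applied to the
convolution of $u$ with the heat kernel \cite{Gan}. The constant is that of
ordinary Fourier inversion on Hermitian matrices in eigenvalue coordinates, to
which (\ref{inv}) reduces for functions concentrated near $G=1$. Put
\[
\alpha=1+\frac{\theta(M-1)}2,\qquad
b_{N,M}=\prod_{m=1}^M\frac{\Gamma(1+\theta)\,\Gamma(\theta(N-m+1))}{\Gamma(1+\theta m)} ,
\]
and write $\alpha+i\lambda$ for the vector with entries $\alpha+i\lambda_m$. We
arrive at the main result.

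\begin{theorem}\label{t2}
Let $\beta\in\{1,2,4\}$, $1\le M\le N$ and $0<T_c<1$, and put
$G=\diag(1-T_1,\dots,1-T_M)$. The joint law of the eigenvalues of
$U\sqrt{1-T}$ is
\begin{equation}\label{main}
\cP_T(z)=\frac{\kappa_N\,b_{N,M}\,|\Delta(z)|^\beta}
{\prod_cT_c^{\theta(N-M+1)-1}(1-T_c)^{1+\theta(M-1)}}\,
\lim_{\epsilon\downarrow0}\int_{\mathbb R^M}e^{-\epsilon|\lambda|^2}
\omega(\lambda)\,\varphi_{-\lambda}(G)\,I_{\alpha+i\lambda}(z)\,\frac{d\lambda}{(2\pi)^M},
\end{equation}
where the limit is taken after integration against a continuous function of
$z$. If $N\ge2M+1$, then
\begin{equation}\label{main2}
\cP_T(z)=\frac{\kappa_N\,b_{N,M}\,|\Delta(z)|^\beta\,
\delta\big(\prod_j|z_j|^2-\det G\big)}
{\prod_cT_c^{\theta(N-M+1)-1}(1-T_c)^{\theta(M-1)}}
\int_{\lambda_M=0}\omega(\lambda)\,\varphi_{-\lambda}(G)\,I_{\alpha+i\lambda}(z)
\prod_{m<M}\frac{d\lambda_m}{2\pi}.
\end{equation}
The last integral converges absolutely and locally uniformly on $\cZ$, which
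has probability one.
\end{theorem}

For the proof, note that $\nu=\alpha+i\lambda$ makes the exponents in
(\ref{mu}) equal to those in $\varphi_\lambda$. For $M\le N$, Wishart's formula
\cite{For} says that the image of $\pi^{-\theta NM}dW$ under $W\mapsto G$ is
\begin{equation}\label{wis}
r(G)\,dG,\qquad
r(G)=\frac{\det(1-G)^{\theta(N-M+1)-1}}
{\pi^{\theta M(M-1)/2}\prod_m\Gamma(\theta(N-m+1))}.
\end{equation}
Let $\chi$ be a continuous function of $z$, and let $\langle\chi\rangle_G$ be
its mean at fixed $G$. Put
\[
u(G)=\langle\chi\rangle_G\,r(G)\,(\det G)^{1+\theta(M-1)}
\]
for $0<G<1$, and $u=0$ elsewhere. This function is invariant, belongs to
$L^1(d^*G)$, and is continuous on $0<G<1$. Theorem~\ref{t1} states that
\[
\hat u(\lambda)=\kappa_N\int\chi(z)\,|\Delta(z)|^\beta I_{\alpha+i\lambda}(z)\prod_jd^2z_j .
\]
Insert this in (\ref{inv}). By (\ref{dom}) the two integrations may be
interchanged, and we obtain (\ref{main}).

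For (\ref{main2}) we estimate (\ref{Isig}) with $z$ in a compact subset of
$\cZ$. Use a smooth partition of unity such that on each piece, and for each
$j$, one coordinate $\sigma_{jq_j}$ is at least $1/(2M)$. Eliminate these
coordinates. What remains is, up to a phase, an integral over an orthant of a
smooth compactly supported function times
\[
\prod_j\prod_{m\ne q_j}\sigma_{jm}^{\theta-1}e^{-i\ell_j(\lambda_m-\lambda_{q_j})\sigma_{jm}} .
\]
Write the smooth function as a product of cutoffs $\zeta(\sigma_{jm})$ times
its own Fourier integral, and apply in each variable the bound
\[
\Big|\int_0^\infty\zeta(\sigma)\,\sigma^{\theta-1}e^{-is\sigma}d\sigma\Big|
\le C(1+|s|)^{-\theta}.
\]
Since the Fourier transform decays rapidly, this gives
\[
|I_{\alpha+i\lambda}(z)|\le C\Lambda^{-\theta N},\qquad
\Lambda=\min_q\prod_{m\ne q}(1+|\lambda_m-\lambda_q|).
\]
Stirling's formula and the triangle inequality give
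$\omega(\lambda)\le C\Lambda^{2\theta(M-1)}$. For $N\ge2M+1$ the product of
the two bounds is at most $C\Lambda^{-3/2}$, which is integrable on
$\mathbb R^M$ modulo the direction $(1,\dots,1)$.

Now write $\lambda=\lambda'+\tau(1,\dots,1)$ with $\sum_m\lambda'_m=0$. The
integrand of (\ref{main}) depends on $\tau$ only through
$e^{i\tau\xi-\epsilon M\tau^2}$, where $\xi=\ln(\prod_j|z_j|^2/\det G)$. The
integral over $\lambda'$ converges locally uniformly as $\epsilon\downarrow0$,
and the integral over $\tau$ tends to
\[
2\pi\delta(\xi)=2\pi\det G\;\delta\Big(\prod_j|z_j|^2-\det G\Big).
\]
At $\xi=0$ and $\epsilon=0$ the integrand is invariant under shifts along
$(1,\dots,1)$, so we may integrate over $\lambda_M=0$ instead. This proves
(\ref{main2}) on $\cZ$. That $\cZ$ has probability one was shown in the third
step above. \qed

\medskip
Both previously known cases are contained in Theorem~\ref{t2}. For $\beta=2$ we
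have $\cC=1$, and (\ref{I}) factorizes:
\[
I_{1+i\lambda}(z)=\prod_{j=1}^N\ \sum_{q=1}^M
\frac{i^{M-1}\,|z_j|^{2i\lambda_q}}{\prod_{m\ne q}(\lambda_q-\lambda_m)} .
\]
In this case $\omega=\Delta(\lambda)^2$, and $\varphi_{-\lambda}(G)$ is
proportional to
\[
(\det G)^{(M-1)/2}\,\frac{\det[(1-T_c)^{-i\lambda_m}]}{\Delta(\lambda)\,\Delta(T_1,\dots,T_M)} .
\]
Together with $\prod_j|z_j|^2=\det G$, this turns (\ref{main}) into the joint
density of \cite{FS}, now with its normalization. For $M=1$ there is no
integration in (\ref{I}), and
\[
|\Delta(z)|^\beta I_1(z)=\Gamma(\theta)^{-N}|\Delta(z)|^2
\prod_{j,k}(1-z_j\bar z_k)^{\theta-1},
\]
which gives the result of \cite{KK} for $\beta=1,2,4$. At the other extreme,
take $M=N$ and rescale $A$. Then (\ref{main}) describes the invariant ensembles
of complex symmetric and self-dual matrices with any prescribed nonzero
singular values.

For perfectly open channels no inversion is needed.

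\begin{corollary}\label{c1}
Let $\beta\in\{1,2,4\}$ and $N,M\ge1$. Remove $M$ rows and the corresponding
columns (quaternion ones for $\beta=4$) from the circular ensemble of size
$N+M$. The eigenvalues of the remaining block have the density
\begin{equation}\label{trunc}
\kappa_N\prod_{m=0}^{M-1}\frac{\Gamma(1+\theta(N+m))}{\Gamma(1+\theta m)}\;
|\Delta(z)|^\beta\,I_\nu(z),\qquad \nu_m=1+\theta(M-m).
\end{equation}
\end{corollary}

Indeed, by the polar decomposition of the circular ensembles \cite{Bee,For},
the block is similar to $U\sqrt{1-T}$, with $U$ circular of size $N$ and
independent of $T$. The $\min(N,M)$ nonzero eigenvalues of $T$ have a density
proportional to
\[
\prod_{c<c'}|T_c-T_{c'}|^\beta\prod_cT_c^{\theta(|N-M|+1)-1}.
\]
This is also the law of the nonzero eigenvalues of $W^\dagger W$ when $W$ is
uniform on $\|W\|<1$. For the stated $\nu$ the measure $\mu_\nu$ is uniform, so
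(\ref{trunc}) is Theorem~\ref{t1} divided by the mass of $\mu_\nu$. \qed

\medskip
In the first new case, that of two channels with $\beta=1$, the integral
(\ref{I}) is a determinant.

\begin{corollary}\label{c2}
Let $\beta=1$, $M=2$, $z\in\cZ$ and $Q(y)=\prod_{k=1}^N(y-z_k)(1-\bar z_ky)$.
Then
\begin{equation}\label{det}
I_\nu(z)=\varepsilon\,|\Delta(z)|\,
\det\left[\frac1\pi\int_{z_j}^{1/\bar z_j}(\bar z_jy)^{\nu_1-1}
\Big(\frac{z_j}{y}\Big)^{\nu_2-1}\frac{y^{k-1}\,dy}{\sqrt{y\,Q(y)}}\right]_{j,k=1}^N .
\end{equation}
The integrals run along radial segments, and $\varepsilon$ is a fourth root of
unity that depends on the branches of the square root but not on $\nu$. In
particular, the eigenvalues of the leading $N\times N$ block of the circular
orthogonal ensemble of size $N+2$ have the density
\begin{equation}\label{per}
\frac{\Gamma(\frac32)^{N-1}\,\Gamma(\frac{N+3}2)}{\pi^N}\,|\Delta(z)|^2
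\left|\det\left[\frac1\pi\int_{z_j}^{1/\bar z_j}
\frac{y^{k-1}\,dy}{\sqrt{Q(y)}}\right]_{j,k=1}^{N-1}\right| .
\end{equation}
\end{corollary}

To see this, use $y_j=y_j^1$ as variables in (\ref{I}). Then
$t_{j1}=\bar z_jy_j$ and $t_{j2}=z_j/y_j$, and the measure is $dy_j/y_j$. With
$q_k(y)=(y-z_k)(1-\bar z_ky)$ we have $(1-t_{j1})(1-t_{j2})=q_j(y_j)/y_j$. The
product of the two cross ratios of a pair $j<k$ is
\[
-\frac{q_k(y_j)\,q_j(y_k)}{|z_j-z_k|^2\,(y_j-y_k)^2}.
\]
Apart from the factor $\pi^{-N}\prod_jt_{j1}^{\nu_1-1}t_{j2}^{\nu_2-1}$, the
integrand thus has the square
\[
\pm\frac{|\Delta(z)|^2\,\Delta(y)^2}{\prod_jy_j\,Q(y_j)} .
\]
It is continuous and nonzero on a product of open segments, so it equals
$\varepsilon|\Delta(z)|\Delta(y)/\prod_j\sqrt{y_jQ(y_j)}$ with a constant
$\varepsilon$. Integrating the Vandermonde determinant row by row gives
(\ref{det}).

For the truncation, $\nu=(\frac32,1)$. Up to a phase in each row, the entries
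in (\ref{det}) become $|z_j|^{1/2}\pi^{-1}\int y^{k-1}dy/\sqrt Q$. The function
$\sqrt Q$ is single valued outside the $N$ segments. The sum of the $N$
integrals $\pi^{-1}\int y^{k-1}dy/\sqrt Q$, taken with suitable signs, is
therefore $1/(2\pi)$ times the integral over a large circle. This sum vanishes
for $k<N$ and has modulus $\prod_j|z_j|^{-1/2}$ for $k=N$. Replace the last row
by it, expand the determinant along that row, and use (\ref{trunc}). The result
is (\ref{per}). \qed

\medskip
The determinant in (\ref{per}) is formed from periods of the holomorphic
differentials on the hyperelliptic curve $w^2=Q(y)$. For $N=2$ it is a complete
elliptic integral, and the density is
\[
\frac{3}{8\pi}\,\frac{|z_1-z_2|^2}{\operatorname{AGM}\big(|z_1-z_2|,\,|1-z_1\bar z_2|\big)},
\]
where AGM is the arithmetic--geometric mean. At short distances it vanishes
like $|z_1-z_2|^2\ln(1/|z_1-z_2|)$. The logarithm is familiar from Gaussian
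complex symmetric matrices \cite{XCR} and is absent for one channel. For two
non-ideal channels and $N\ge5$, formula (\ref{main2}) is a single integral of
the determinant (\ref{det}), with the weight $\omega=\lambda_1\tanh\pi\lambda_1$.

Finally we return to continuous time. Let $H\in\cH$ have a density proportional
to $e^{-\tr H^2/2}$. Its eigenvalues have the density
$Z_N^{-1}|\Delta(h)|^\beta e^{-\sum_jh_j^2/2}$, where
\[
Z_N=(2\pi)^{N/2}\prod_{j=1}^N\frac{\Gamma(1+\theta j)}{\Gamma(1+\theta)} .
\]
The rays now become vertical lines. For $\im z_j<0$ and distinct $\re z_j$, put
$y_j^m=\bar z_j-i(s_{j1}+\dots+s_{jm})$ and
\[
J_\nu(z)=\int_{(0,\infty)^{NM}}\prod_{j=1}^N\delta\Big(2\im z_j+\sum_ms_{jm}\Big)
\prod_{m=1}^M\Bigg[\cC(y^{m-1},y^m)\prod_{j=1}^N
\frac{e^{-\nu_ms_{jm}}s_{jm}^{\theta-1}}{\Gamma(\theta)}\,ds_{jm}\Bigg].
\]

\begin{theorem}\label{t3}
Let $\beta\in\{1,2,4\}$ and $1\le M\le N$. Fix $W\in\F^{N\times M}$ with
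$\gamma=W^\dagger W>0$, and put
$B_\lambda(\gamma)=\int e^{i\tr(\lambda k\gamma k^\dagger)}dk$. The joint law
of the eigenvalues of $H-\frac i2WW^\dagger$ is
\[
\frac{2^Nb_{N,M}}{Z_N}\,
\frac{|\Delta(z)|^\beta\,e^{-\frac12\re\sum_jz_j^2-\frac18\tr\gamma^2}}
{(\det\gamma)^{\theta(N-M+1)-1}}\,
\lim_{\epsilon\downarrow0}\int_{\mathbb R^M}e^{-\epsilon|\lambda|^2}
|\Delta(\lambda)|^\beta B_\lambda(\gamma)\,J_{i\lambda}(z)\,\frac{d\lambda}{(2\pi)^M},
\]
where the limit is taken after integration against a continuous function of
compact support.
\end{theorem}

We repeat the three steps with $e^hD^{\mp1}$ replaced by
$h\pm\frac12WW^\dagger$, with $S$ replaced by $\Delta$, and with
\[
d\mu_\nu=\pi^{-\theta NM}e^{-\sum_m\nu_m|w_m|^2}dW,\qquad\nu\in\mathbb C^M .
\]
In the first step, Lebesgue measure on $\cH$ is invariant under
$X\mapsto X'=X+\frac12WW^\dagger$, and $y^m$ is the spectrum of
$X'-W_mW_m^\dagger$. Equation (\ref{sec}) holds with $p_j$ in place of
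$y_jp_j$, where the $p_j$ now refer to $w_m$. With $s_j=y_j-y_j'$ we have
$|w_m|^2=\sum_js_j$. So (\ref{ker}) holds with
$e^{-\nu_ms_j}s_j^{\theta-1}ds_j$ in place of
$t_j^{\nu_m-1}(1-t_j)^{\theta-1}dt_j$. Likewise (\ref{Psi}) holds with $J_\nu$
in place of $I_\nu$ and without the exponential factor.

In the second step, (\ref{hol}) becomes $h\pm\frac12\rho\,\Xi\Xi^\dagger$, and
$\sum_j\ell_j=\sum_j\rho_j$. If $h$ is the spectrum of $-iH$, then $x^-=-iz$
and $x^+=-i\bar z$. The factor $-i$ does not change the cross ratios.

In the third step, with $A=H-\frac i2WW^\dagger$, properness follows from
\begin{equation}\label{sum}
\tr W^\dagger W=-2\sum_j\im z_j,\qquad
\tr H^2=\re\sum_jz_j^2+\tfrac14\tr(W^\dagger W)^2 .
\end{equation}
Take a polynomial $f$ with $f(z_j)=c_j$, and
$\eta=\re\sum_jc_j\,dz_j=\re\tr(f(A)\,dA)$. If $\eta$ vanishes for all $dH$,
then $f(A)\in i\cH$ and the $c_j$ are imaginary. As before, the eigenvalues
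therefore almost surely lie in the open lower half-plane and have distinct real
parts. If $\eta$ also vanishes for all $dW$, then $f(A)W=0$, and $c_j\ne0$
would make $z_j$ real. So the spectral map is again a proper analytic
submersion.

Hence the image of $|\Delta(h)|^\beta dh\,d\mu_\nu$, where $h$ now denotes the
spectrum of $H$, has the density $2^N|\Delta(z)|^\beta J_\nu(z)$. For
$\nu=i\lambda$ this is an ordinary Fourier transform in $\gamma=W^\dagger W$.
Its inversion with Gaussian summation is (\ref{inv}) with $d^*G$,
$\varphi_\lambda$ and $\omega$ replaced by $d\gamma$, $B_{-\lambda}$ and
$|\Delta(\lambda)|^\beta$. We apply it as in the proof of (\ref{main}), using
(\ref{wis}) with $\gamma$ in place of $1-G$. Integrability follows from
(\ref{sum}), since the test function has compact support. It remains to
multiply by the weight $Z_N^{-1}e^{-\tr H^2/2}$, which (\ref{sum}) expresses
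through $z$ and $\gamma$. \qed

\medskip
Discrete and continuous time are thus described by the same integral, taken
along segments from the resonances to their mirror images. In both settings
time-reversal symmetry couples the segments through the cross ratios
(\ref{cr}), which drop out only for $\beta=2$.

\end{document}
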